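# Which arrows does time force?

Claude

*Autonomous unpublished manuscript*

## A short proof of the equivalence criterion for tiered background knowledge

**Abstract.** Bang and Didelez (2023) gave a graphical criterion for two tiered orderings to restrict a Markov equivalence class in the same way. We give a short proof that uses none of their lemmas. It rests on an explicit description of a tiered MPDAG: an undirected edge of the CPDAG is oriented into a node exactly when it ends an unshielded undirected path coming from an earlier tier. The description also shows that Meek's first rule suffices and that tiered MPDAGs are chain graphs with chordal components. The term 'earliest unshielded path' in the criterion admits several readings. We prove the criterion under one of them, and show that under the narrower ones it remains necessary but is not sufficient.

## 1 Introduction

A Markov equivalence class of DAGs is represented by a CPDAG (Verma and Pearl, 1990; Andersson et al., 1997). Background knowledge orients some of its undirected edges, and the four rules of Meek (1995) then produce a maximally oriented graph, the MPDAG. Bang and Didelez (2023) studied knowledge that sorts the variables into ordered tiers, such as the waves of a cohort study. Their main result (their Theorem 2) says that two tiered orderings give the same MPDAG if and only if they agree on the first cross-tier edges of earliest unshielded paths and on the fully shielded edges.

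Most of the work in their proof goes into showing that only Meek's first rule is needed. Each of the four rules is examined both before and during the propagation of orientations, the latter by nested inductions along paths. The criterion is then derived by distinguishing the possible shapes of a path.

Here we write down the outcome of the propagation directly. One shortcut argument shows that, in the resulting graph, the two ends of an undirected edge have the same parents. This disposes of all four rules at once, and the criterion becomes a statement about single edges.

Section 2 fixes the setting and Section 3 describes tiered MPDAGs. Section 4 states the criterion and explains how it must be read, and Section 5 discusses related work. Terminology and quoted results are in Sections A and B of the Supplement, and complete proofs are in Sections C and D.

## 2 Background knowledge

Let $\mathcal D$ be the true DAG, with node set $\mathbf V$. Let $\mathcal C$ be its CPDAG and $\mathcal C_u$ the graph formed by the undirected edges of $\mathcal C$.

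**Definition 1 (Tiered ordering).** A tiered ordering is a map $\tau:\mathbf V\to\{1,\dots,T\}$. An edge is *cross-tier* if $\tau$ differs at its two ends.

As in Bang and Didelez (2023, Assumptions 1 and 2), both the CPDAG and the knowledge are taken to be correct.

**Assumption 1.** Every tiered ordering considered satisfies $\tau(A)\le\tau(B)$ whenever $A\to B$ is in $\mathcal D$.

Let $\mathcal C^\tau$ be the graph obtained from $\mathcal C$ by directing each cross-tier edge towards its later end. The *tiered MPDAG* $\mathcal G$ is obtained from $\mathcal C^\tau$ by applying Meek's rules 1–4 until none applies.

## 3 Properties of tiered MPDAGs

Every CPDAG has the following property (Meek, 1995):

$$X\to Y - Z\quad\Longrightarrow\quad X\to Z. \tag{P}$$

General background knowledge can destroy it. Tiered knowledge preserves it, and the new arrows can be read off $\mathcal C_u$.

**Lemma 1.** *Let $A-B$ be an edge of $\mathcal C_u$. Then $A\to B$ is in $\mathcal G$ if and only if $\mathcal C_u$ contains an unshielded path $\langle W,\dots,A,B\rangle$ with $\tau(W)<\tau(B)$, where $W=A$ is allowed. Moreover, $\mathcal G$ satisfies* (P).

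Lemma 1, Theorem 1 and Corollary 1 of Bang and Didelez (2023) follow as by-products. We shall not need them.

**Corollary 1.** *The graph $\mathcal G$ arises from $\mathcal C^\tau$ by Meek's first rule alone. It is a chain graph with chordal chain components.*

## 4 Comparing tiered background knowledge

### 4.1 The equivalence criterion

All paths and edges in the next definition belong to $\mathcal C_u$.

**Definition 2.** Let $\tau$ be a tiered ordering.

- A path is *earlier* than another if the lowest tier on it is strictly lower than the lowest tier on the other.
- An unshielded path is *earliest* if it shares no edge with an earlier unshielded path. A single edge counts as an unshielded path, so we may speak of *earliest edges*.
- The *first cross-tier edges* of an unshielded path are its edges with exactly one end in the lowest tier on the path.
- An edge $A-B$ is *fully shielded* if $\mathrm{adj}_{\mathcal C_u}(A)\setminus\{B\}=\mathrm{adj}_{\mathcal C_u}(B)\setminus\{A\}$, that is, if it lies on no unshielded path with three or more nodes.

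In $\mathcal D$, the edges of an unshielded path of $\mathcal C_u$ all point away from one node, its *source* (Lemma C.1). Its first cross-tier edges, of which there are at most two, are the first ones met when walking away from the source in either direction.

**Theorem 1.** *Let $\mathcal G_1$ and $\mathcal G_2$ be the tiered MPDAGs obtained from $\mathcal C$ relative to $\tau_1$ and $\tau_2$. The following are equivalent.*

1. *$\mathcal G_1=\mathcal G_2$.*
2. *Both of these conditions hold:*
   - *(i) the two orderings have the same first cross-tier edges on every unshielded path of $\mathcal C_u$ that is earliest under either of them;*
   - *(ii) every fully shielded edge of $\mathcal C_u$ is cross-tier under both orderings or under neither.*
3. *Every edge of $\mathcal C_u$ that is earliest under both orderings is cross-tier under both or under neither.*

The equivalence of 1 and 2 is Theorem 2 of Bang and Didelez (2023). Statement 3 shows that a weaker condition already suffices. In particular, 'either' may be replaced by 'both' in (i).

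### 4.2 The meaning of 'earliest'

Definition 2 makes three conventions explicit:

- (a) single edges count as unshielded paths;
- (b) only unshielded paths can prevent a path from being earliest;
- (c) to do so, they must share an edge with it, and not merely a node.

The original text does not settle these points uniformly. Convention (a) agrees with the definition of unshielded paths in its Supplement, whereas its Example 3 and its description of fully shielded edges suggest longer paths only. Its Definition 5 refers to arbitrary paths and subpaths.

Dropping a convention can only shrink the family of paths tested in (i). Theorem 1 therefore gives the necessity of (i) and (ii) under all these readings. Sufficiency, however, is false as soon as one convention is dropped.

**Example 1.** Let $\mathcal D$ have the arrows $A\to B$, $A\to C$, $B\to C$ and $B\to D$. It has no v-structure, so $\mathcal C$ is undirected. For $c,d\in\{2,3\}$, let $\tau_{cd}$ assign $A,B,C,D$ to the tiers $1,2,c,d$. By Lemma 1, all four MPDAGs contain $A\to B$, $A\to C$ and $B\to D$. The edge between $B$ and $C$ is directed exactly when $c=3$.

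The four orderings agree on the only fully shielded edge, $A-C$. They also have the same first cross-tier edge on each unshielded path containing $A$. Only $\langle B,C\rangle$, $\langle B,D\rangle$ and $\langle C,B,D\rangle$ remain, and the last two share an edge with the earlier path $\langle A,B,D\rangle$. So the difference between $\tau_{22}$ and $\tau_{32}$ is detected by $\langle B,C\rangle$ alone. Without (a), this path is not tested. Without (b) it is disqualified by $\langle A,B,C\rangle$, and without (c) by $\langle A,B,D\rangle$. In each case (i) and (ii) hold although the MPDAGs differ.

No other definition of an earliest path can make up for dropping (a). The four orderings have four different sets of first cross-tier edges on $\langle C,B,D\rangle$. This path would thus have to be tested for the pairs $(\tau_{22},\tau_{32})$ and $(\tau_{22},\tau_{33})$, but not for $(\tau_{22},\tau_{23})$ or $(\tau_{32},\tau_{33})$. Suppose paths earliest under either ordering are tested. Then the last two pairs make it earliest under none of the four, so it is never tested. Suppose instead that paths earliest under both are tested. Then the first two pairs make it earliest under $\tau_{32}$ and $\tau_{33}$, so it is tested for the last pair.

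### 4.3 More informative orderings

The proof of Theorem 1 also gives a one-sided statement. With the conventions above, it contains Corollary 4 of Bang and Didelez (2023).

**Corollary 2.** *Suppose that every edge of $\mathcal C_u$ that is earliest and cross-tier under $\tau_2$ is cross-tier under $\tau_1$. Then every arrow of $\mathcal G_2$ is in $\mathcal G_1$. Furthermore, $\mathcal G_1$ has additional arrows if and only if some edge that is earliest and cross-tier under $\tau_1$ is not cross-tier under $\tau_2$.*

## 5 Relation to other work

The criterion, the notions in Definition 2 and the statements in Corollary 1 are due to Bang and Didelez (2023). Theirs is the only earlier proof of the criterion that we know of.

The arrows in Lemma 1 are closely related to the critical sets of Fang and He (2020); see also Fang et al. (2022, Theorem 3). They show that '$B$ is not a cause of $W$' amounts to directing into $B$ the first edge of every chordless possibly directed path from $B$ to $W$. In their general setting, Meek's rules are applied afterwards. Lemma 1 adds that, for tiers, nothing is then left to orient. Using (P) to obtain a chain graph goes back to Meek (1995), as does the device of choosing a counterexample that is minimal in the ancestral order.

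Fang et al. (2022, Proposition 2) show that an MPDAG has a unique minimal generating set of arrows, which can be identified once the MPDAG is known. The earliest cross-tier edges play this role here, but are defined from the tiers and $\mathcal C_u$ alone. Zhao (2026, Lemmas 12 and 48), in a setting where the outcome is a sink, obtains the chain graph property for tiers and for knowledge that orients all edges across given cuts. That result overlaps with Corollary 1, whereas our claim of simplicity concerns Theorem 1. Our proofs do not invoke any of these three papers.

## 6 Discussion

An edge that a tiered ordering orients is of one of two kinds. Either it follows from another arrow by Meek's first rule, or it is earliest and must itself be cross-tier. The MPDAG alone determines which kind it is, and this is why equivalent orderings agree on earliest edges. The proof that no further rule applies uses the tiers at just one point: the two ends of an undirected edge have the same set of nodes in earlier tiers.

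# Supplement

## A Terminology

An *arrow* is a directed edge. A *path* is a sequence of at least two distinct nodes in which consecutive nodes are adjacent. A *chord* of a path or cycle is an edge between two of its non-consecutive nodes. A path is *unshielded* if no two nodes that are two steps apart on it are adjacent. A *v-structure* is a triple $X\to Y\leftarrow Z$ with $X$ and $Z$ non-adjacent.

An undirected graph is *chordal* if each cycle on four or more nodes has a chord. A cycle is *partially directed* if it has at least one arrow and all its arrows point the same way round. A *chain graph* has no such cycle, and its *chain components* are the connected components of its undirected part.

## B Previous results

Meek's rules apply to the following induced subgraphs.

| Rule | Premise | New arrow |
|---|---|---|
| 1 | $X\to Y-Z$, with $X,Z$ non-adjacent | $Y\to Z$ |
| 2 | $Z\to X\to Y$ and $Y-Z$ | $Z\to Y$ |
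| 3 | $X\to Y\leftarrow X'$, with $X,X'$ non-adjacent, and $Z-X$, $Z-X'$, $Z-Y$ | $Z\to Y$ |
| 4 | $X'\to X\to Y$, with $X',Y$ non-adjacent, and $Z-X$, $Z-X'$, $Z-Y$ | $Z\to Y$ |

We quote only the following standard facts, none of which is specific to tiers.

- The v-structures of $\mathcal D$ are directed in $\mathcal C$ (Verma and Pearl, 1990).
- $\mathcal C$ satisfies (P) (Meek, 1995, Lemma 1), and $\mathcal C_u$ is chordal (Andersson et al., 1997, Theorem 4.1).
- For correct background knowledge, the MPDAG does not depend on the order in which the rules are applied, and its arrows are arrows of $\mathcal D$ (Meek, 1995, Theorems 2 and 4).

## C Proofs for Section 3

By (P), two nodes in the same component of $\mathcal C_u$ have the same parents in $\mathcal C$, so neither is a parent of the other. For such nodes, adjacency in $\mathcal C$ and in $\mathcal C_u$ therefore coincide. We first record a well-known fact.

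**Lemma C.1.** *An unshielded path of $\mathcal C_u$ has no chord. In $\mathcal D$, all its edges point away from one of its nodes, the source. In particular, tiers do not decrease as one moves away from the source.*

*Proof.* A chord spanning as few edges as possible would close a chordless cycle of $\mathcal C_u$ on at least four nodes. Two edges of the path meeting head to head in $\mathcal D$ would form a v-structure, and so would be directed in $\mathcal C$. ∎

### C.1 Proof of Lemma 1

Call $A\to B$ *forced* if a path as in the lemma exists.

*Step 1: forced arrows arise by rule 1.* Let $\langle V_1,\dots,V_K\rangle$ be an unshielded path of $\mathcal C_u$ with $\tau(V_1)<\tau(V_K)$, and choose $i$ with $\tau(V_i)<\tau(V_{i+1})$. By Lemma C.1, $\mathcal D$ contains $V_i\to V_{i+1}\to\dots\to V_K$. The first of these arrows is in $\mathcal C^\tau$, and rule 1 supplies in turn any of the others that are missing. Each of them is itself forced, since $\tau(V_i)<\tau(V_j)$ for $j>i$.

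Thus forced arrows lie in $\mathcal D$, and we may define $\mathcal G^*$ by inserting all of them into $\mathcal C$. They include the cross-tier edges of $\mathcal C_u$, so $\mathcal G^*$ arises from $\mathcal C^\tau$ by rule 1 alone.

*Step 2: $\mathcal G^*$ satisfies* (P). Let $X\to Y-Z$ be in $\mathcal G^*$. If $X\to Y$ is in $\mathcal C$, then so is $X\to Z$, by (P) for $\mathcal C$. Otherwise $\mathcal C_u$ has an unshielded path $\pi=\langle W,\dots,X,Y\rangle$ with

$$\tau(W)<\tau(Y)=\tau(Z),$$

where the equality holds because $Y-Z$ is undirected. As $\pi$ has no chord, $Z$ is not on $\pi$.

Let $U$ be the first node of $\pi$ adjacent to $Z$. The path $\langle W,\dots,U,Z\rangle$ is unshielded, so $U\to Z$ is forced. Hence $U\neq Y$. If $U$ came before $X$, it would not be adjacent to $Y$, and the unshielded path $\langle W,\dots,U,Z,Y\rangle$ would force $Z\to Y$. Hence $U=X$, and $X\to Z$ is in $\mathcal G^*$.

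*Step 3: conclusion.* Every premise in the table of Section B contains $X\to Y-Z$ without $X\to Z$. By Step 2, no rule applies to $\mathcal G^*$. By Step 1, it follows that $\mathcal G^*=\mathcal G$. ∎

### C.2 Proof of Corollary 1

The first claim was shown in Section C.1.

Suppose that $\mathcal G$ has a partially directed cycle, and take a shortest one. Since $\mathcal D$ is acyclic, the cycle has an undirected edge, and hence a segment $X\to Y-Z$. By (P), $X\to Z$ is in $\mathcal G$. On a triangle this arrow points the wrong way round, and on a longer cycle it allows us to omit $Y$. Both cases are contradictions.

Finally, an undirected cycle of $\mathcal G$ on four or more nodes has a chord in $\mathcal C_u$. The chord is undirected in $\mathcal G$, as it would otherwise lie on a partially directed cycle. ∎

## D Proofs for Section 4

**Lemma D.1.** *Let $A-B$ be an edge of $\mathcal C_u$, directed as $A\to B$ in $\mathcal D$.*

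- *(a) The edge is earliest if and only if every parent of $A$ in $\mathcal G$ is adjacent to $B$.*
- *(b) If the edge is earliest, then it is directed in $\mathcal G$ if and only if it is cross-tier.*

*Proof.* Since $\tau(A)\le\tau(B)$, the edge fails to be earliest exactly when some unshielded path through it has a node $W$ with $\tau(W)<\tau(A)$.

(a) Suppose there is such a path. By Lemma C.1, tiers do not decrease from $A$ onwards in the direction of $B$. So the path contains a subpath $\langle W,\dots,X,A,B\rangle$, possibly with $W=X$. Then $X$ is not adjacent to $B$, and $X\to A$ is in $\mathcal G$ by Lemma 1.

Conversely, let $X\to A$ be in $\mathcal G$ with $X$ not adjacent to $B$. By (P) for $\mathcal C$, this arrow is not in $\mathcal C$. Lemma 1 thus gives an unshielded path $\langle W,\dots,X,A\rangle$ with $\tau(W)<\tau(A)$. Since $B\ne X$ and the path has no chord, $B$ is not on it. Appending $B$ shows that the edge is not earliest.

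(b) If the edge is directed, Lemma 1 gives an unshielded path $\langle W,\dots,A,B\rangle$ with $\tau(W)<\tau(B)$. As the edge is earliest, $\tau(A)\le\tau(W)$, so it is cross-tier. The converse holds by the construction of $\mathcal G$. ∎

### D.1 Proof of Theorem 1

*1 ⇒ 2.* Let $\mathcal G_1=\mathcal G_2$. By Lemma D.1(a), the two orderings have the same earliest edges. By Lemma D.1(b),

$$\text{each earliest edge is cross-tier under both orderings or under neither.}\tag{$*$}$$

A fully shielded edge lies on no unshielded path but itself, so it is earliest. This gives (ii).

For (i), let $\pi$ be earliest under $\tau_1$, say. Walk along $\pi$ from its source in either direction, stopping after the first edge that is cross-tier under $\tau_1$, or at the end of $\pi$ if there is none. Every edge traversed has an end in the lowest $\tau_1$-tier on $\pi$. Any path earlier than that edge is therefore earlier than $\pi$, so the edge is earliest. By $(*)$, the same walk under $\tau_2$ finds the same first cross-tier edge, or likewise finds none.

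*2 ⇒ 3.* Apply (i) to paths consisting of one edge.

*3 ⇒ 1.* Suppose that $\mathcal G_1$, say, has an arrow that $\mathcal G_2$ lacks. Choose such an arrow $A\to B$ with $A$ first in a topological order of $\mathcal D$. The arrows of both graphs lie in $\mathcal D$, so this edge is undirected in $\mathcal G_2$ and belongs to $\mathcal C_u$.

By the choice of $A$, every parent of $A$ in $\mathcal G_1$ is a parent of $A$ in $\mathcal G_2$. Every parent of $A$ in $\mathcal G_2$ is adjacent to $B$, since otherwise rule 1 would apply. By Lemma D.1(a), the edge is earliest under both orderings. By Lemma D.1(b), it is cross-tier under $\tau_1$ but not under $\tau_2$, contrary to 3. ∎

### D.2 Proof of Corollary 2

The last part of Section D.1 shows the following. If $\mathcal G_i$ has an arrow that $\mathcal G_j$ lacks, then some edge is earliest and cross-tier under $\tau_i$ but not cross-tier under $\tau_j$. Taking $(i,j)=(2,1)$ proves the first claim. Taking $(i,j)=(1,2)$ proves the 'only if' part of the second. For the 'if' part, such an edge violates $(*)$, so $\mathcal G_1\ne\mathcal G_2$. ∎
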